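# Boxcar Deconvolution with a Variable Width: Mode Locking and the Degree of Ill-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a periodic function observed in white noise after averaging over a known window whose width varies smoothly with position. For a constant width, the Degree of Ill-Posedness (DIP) over Sobolev balls is 3/2 for almost all widths and is never smaller. For a variable width, we show that it is governed by the circle map $T$ which sends the left edge of the window to its right edge.

When both edges move forward at positive speed, the DIP equals $\max(1,\mu-1/2)$. Here $\mu$ is the largest multiplicity of a periodic point if the rotation number of $T$ is rational, and the irrationality exponent of the rotation number if it is Diophantine. For Liouville rotation numbers we prove only that the DIP is at least 3/2. Thus none of these windows has a DIP strictly between 1 and 3/2, and an open dense set of them has DIP 1. In the rational case with $\mu<\infty$, an adaptive thresholding estimator is minimax, up to log factors, over Besov balls with $s>1/\pi$ and for $L^p$ losses with $1<p<\infty$. Finally, for the windows $[t,\,t+a+\frac{\kappa}{2\pi}\sin 2\pi t]$, the values 1 and 3/2 both occur on sets of $a$ of positive measure if $0<\kappa<1$, while the DIP is 1 for almost all $a$ if $\kappa\ge1$.

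*Key words and phrases.* Adaptive estimation, boxcar, circle maps, deconvolution, rotation number, space-variant blur.

## 1 Introduction

Our data are a realisation of

$$Y_n(dt)=Kf(t)\,dt+n^{-1/2}W(dt),\qquad t\in\mathbb T=\mathbb R/\mathbb Z,\tag{1}$$

where $W$ is Gaussian white noise, $f$ is 1-periodic, and

$$Kf(t)=\frac1{e_+(t)-e_-(t)}\int_{e_-(t)}^{e_+(t)}f(x)\,dx\tag{2}$$

is the average of $f$ over a known window. The choice $e_\pm(t)=t\pm a$ is the boxcar model of motion blur. The choice $e_\pm(t)=t\pm a(t)$ lets the length of the blur change across the field of view.

For constant $a$, the problem is one of Diophantine approximation. If $a$ is rational, $f$ is not identifiable. Johnstone and Raimondo (2004) showed that the DIP over Sobolev balls is 3/2 for badly approximable $a$ and for almost all $a$, although the eigenvalues have an envelope of degree 1. Johnstone, Kerkyacharian, Picard and Raimondo (2004) developed the adaptive WaveD method for badly approximable widths. Kerkyacharian, Picard and Raimondo (2007) ([KPR] below) extended it to a set of widths of full measure.

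Faster rates have been obtained with compactly supported signals (Hall, Ruymgaart, van Gaans and van Rooij, 2001) and with several channels of different widths (Pensky and Sapatinas, 2011). In these works every channel is a convolution. Pensky (2013) treats inverse problems which degenerate at isolated locations, and the second zone of (5) below is of that kind.

The aim of [KPR] was to show that the rate survives a change in the value of $a$. We ask whether it survives when $a$ is not exactly constant. In general it does not, and the change is usually for the better.

Let $R_n$ be the minimax $L^2$ risk over a Sobolev ball of smoothness $s>1/2$, and define the DIP $\nu\in[0,\infty]$ by

$$\liminf_{n\to\infty}\frac{\log R_n}{\log(1/n)}=\frac{2s}{2s+2\nu+1}.\tag{3}$$

Let $T=e_+\circ e_-^{-1}$. If $e_\pm'>0$ and the rotation number of $T$ is not a Liouville number, we prove that

$$\nu=\max(1,\ \mu-1/2).\tag{4}$$

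The index $\mu$ is an irrationality exponent when the rotation number is irrational, and a multiplicity of periodic points when it is rational. The value $\mu=1$ cannot occur for a constant width, yet it is the generic value for a variable one. For instance, adding an arbitrarily small sinusoidal ripple to a rational width turns a non-identifiable problem into one that is polynomially easier than every constant-width problem.

The reason is as follows. If $F$ is a periodic primitive of $f$, the data measure $F\circ T-F$. A signal is hard to see when $F$ is nearly constant along long orbits of $T$. A rotation carries a bump around the circle without changing its shape. Near an attracting or repelling orbit, the bump instead becomes exponentially narrow, and the smoothness of $f$ excludes this.

Several of our tools are classical. Series solutions of linear functional equations near a fixed point are in Kuczma (1968). The one-sided invertibility of weighted shifts with hyperbolic fixed points is known in operator theory (Kravchenko and Litvinchuk, 1994; Antonevich, 1996). The reduction of a linear problem to a circle map goes back at least to John (1941), for the wave equation. Selecting the resolution level point by point is in the spirit of Lepski, Mammen and Spokoiny (1997). To our knowledge, minimax rates for (2) with a non-constant width have not been studied.

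Section 2 collects preliminaries on windows, Besov spaces, thresholding and circle maps. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 Windows and the edge map

A *lift* is a $C^\infty$ map $V:\mathbb R\to\mathbb R$ with $V(x+1)=V(x)+1$. We use the same letter for the induced map of $\mathbb T$, and write $V^i$ for its iterates.

**Definition 1.** A *window* is a pair of lifts $e_-<e_+$ such that $e_-'>0$ and $e_+'$ has finitely many zeros in $\mathbb T$. It is *monotone* if $e_+'>0$. Its *edge map* is $T=e_+\circ e_-^{-1}$.

Put

$$Gf(x)=\int_x^{T(x)}f,\qquad \mathcal L_Vf=V'\cdot f\circ V,\qquad\text{so that}\quad (Gf)'=\mathcal L_Tf-f .$$

Then $Kf=U(Gf)$, where $Ug=(g\circ e_-)/(e_+-e_-)$ is an automorphism of $L^2(\mathbb T)$. Hence, for every $\phi\in L^2$, the data provide a linear unbiased estimate of $\langle Gf,\phi\rangle$ which is Gaussian with variance at most $C\|\phi\|_2^2/n$.

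### 2.2 Besov spaces of periodic functions

Throughout, $1<p<\infty$, $1\le\pi,r\le\infty$ and $s>1/\pi$. Inside trigonometric functions, $\pi$ has its usual meaning. We fix a ball $B$ of $B^s_{\pi,r}(\mathbb T)$ centred at 0, and set

$$R_n=\inf_{\hat f}\sup_{f\in B}\mathbf E\|\hat f-f\|_p^p,\qquad s'=s-\frac1\pi+\frac1p .$$

Definition (3) refers to $p=\pi=r=2$. The constants $c,C>0$ may depend on the window and on these parameters, but not on $n$ or $f\in B$. Our rate exponents are

$$\beta(\mu)=\min\left\{\frac{sp}{2s+3},\ \frac{s'p}{2(s-1/\pi)+2\mu+1}\right\}.\tag{5}$$

We put $L_n=(\log n)^p$ if the two terms of the minimum are equal, and $L_n=1$ otherwise.

Let $\Phi$ be an even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Let $P_j$ be convolution with $\Phi_j=2^j\Phi(2^j\cdot)$, and let $\Delta^N_\ell$ be the $N$-th forward difference with step $\ell$. For $f\in B$, an integer $N>s$ and $\ell=2^{-j}$, both $g=f-P_jf$ and $g=\Delta_\ell^Nf$ satisfy

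$$\|g\|_\pi\le C2^{-js},\qquad \|g\|_\infty\le C2^{-j(s-1/\pi)}.\tag{6}$$

Since $B^s_{\pi,r}$ is a real interpolation space between $L^\pi$ and $W^{N,\pi}$,

$$\|f\|_{B^s_{\pi,r}}\le C\|f\|_\pi^{1-s/N}\|f\|_{W^{N,\pi}}^{s/N}.\tag{7}$$

If $V$ is smooth and injective on an arc $I$, a change of variables gives

$$\|\mathcal L_Vf\|_{L^\pi(I)}\le \sup_I|V'|^{1-1/\pi}\,\|f\|_{L^\pi(V(I))}.\tag{8}$$

So $\mathcal L_V$ is bounded on $L^\pi$ for every lift $V$ with finitely many critical points. It is also bounded on $W^{N,\pi}$. Indeed, $(\mathcal L_Vf)^{(N)}$ equals $(V')^N\mathcal L_V(f^{(N)})$ plus terms involving lower derivatives of $f$, and these derivatives are bounded functions. By interpolation, $\mathcal L_V$ is bounded on $B^s_{\pi,r}$.

### 2.3 Thresholding with a location-dependent scale

Let $J=(0,b]$ with $b\le1$, and let $\vartheta\ge3/2$ and $d\ge0$. Set

$$\sigma_j(x)=2^{\vartheta j}(x+2^{-j})^{-d},\qquad c_n=(\log n/n)^{1/2},\qquad 2^{j_1}\asymp n^{1/(2\vartheta)} .$$

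Fix $j_0\ge0$. Given estimators $\hat g_j$, $j_0\le j\le j_1$, of a function $g$ on $J$, put $\hat D_j=\hat g_{j+1}-\hat g_j$ and

$$\hat g(x)=\hat g_{j_0}(x)+\sum_{j_0\le j<j_1}\hat D_j(x)\,\mathbb I\{|\hat D_j(x)|>\eta\,\sigma_j(x)\,c_n\}.\tag{9}$$

We write $\hat g_j=g_j+\xi_j$ with $g_j=\mathbf E\hat g_j$, and use two conditions.

**(A)** The function $g_j-g$ satisfies the bounds (6) on $J$.

**(B)** The process $(\xi_j(x))$ is Gaussian with $\operatorname{Var}\xi_j(x)\le C\sigma_j(x)^2/n$. Moreover $\zeta=\sup_{j,x}|\xi_j(x)|/\sigma_j(x)$ satisfies $P(\zeta>tn^{-1/2})\le Cn\,e^{-t^2/C}$ for all $t>0$.

**Lemma 1.** *Assume (A) and (B). Put $\omega=\vartheta+d-1/p$ and*

$$\alpha=\min\{s/(s+\vartheta),\ s'/(s'+\omega)\},$$

*and let $L_n$ refer to this minimum. If $\eta$ is large enough, in terms of $p,\vartheta,d$ and the constants in (B), then*

$$\mathbf E\|\hat g-g\|_{L^p(J)}^p\le CL_n\,c_n^{\alpha p}.$$

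*If $\pi\ge p$ and $L_n=1$, a non-adaptive estimator has risk at most $Cn^{-\alpha p/2}$.*

For $\vartheta=3/2$ and $d=\mu-1$, we have $\alpha p/2=\beta(\mu)$.

### 2.4 Circle maps

For a monotone window, $T$ is a diffeomorphism with rotation number $\rho=\lim T^i(x)/i>0$.

**Definition 2.** If $\rho=m/q$ in lowest terms, the *index* $\mu\in\{1,2,\dots,\infty\}$ is the largest order of a zero of $T^q(x)-x-m$. If $\rho$ is irrational, the index $\mu\in[2,\infty]$ is the supremum of the $\tau$ for which $|\rho-m/q|<q^{-\tau}$ has infinitely many solutions. An irrational $\rho$ is *Diophantine* if $\mu<\infty$, and *Liouville* otherwise.

The *multiplier* of a point $x$ of period $q$ is $(T^q)'(x)$. Thus $\mu=1$ means that $T$ has periodic points and none has multiplier 1. Such diffeomorphisms are called Morse–Smale, and they are open and dense in the $C^\infty$ topology. For this and the elementary properties of $\rho$, see de Melo and van Strien (1993, Chapter I).

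We also use the following theorems. In (D1)–(D3), $T$ is a lift with $T'>0$.

- **(D1)** (Herman, 1979; Yoccoz, 1984.) If $\rho$ is Diophantine, there is a lift $\chi$ with $\chi'>0$ and $\chi\circ T=\chi+\rho$.
- **(D2)** (Watanabe, 2007.) If $\rho$ is irrational, then $\|(T^{\pm i})'\|_\infty=o(i^2)$ as $i\to\infty$.
- **(D3)** (Tsujii, 1992; Herman, 1977.) For almost all $a$, the rotation number of $T+a$ is rational or has irrationality exponent 2. It is irrational on a set of positive measure.
- **(D4)** (Świątek, 1988.) The map $x+a+\frac1{2\pi}\sin2\pi x$ has rational rotation number for almost all $a$.
- **(D5)** (Mañé, 1985.) Let $T$ be a $C^2$ map of $\mathbb T$, and let $\Lambda\ne\mathbb T$ be compact with $T(\Lambda)\subset\Lambda$. Suppose that $\Lambda$ contains no critical point and no periodic point with multiplier in $[-1,1]$. Then $|(T^i)'|>2$ on $\Lambda$ for some $i$.

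## 3 Asymptotic results

We first give a condition under which the small divisors disappear (Section 3.1). We then treat monotone windows according to their rotation number (Sections 3.2 and 3.3). Finally, we return to the "almost all" question of [KPR] (Section 3.4).

### 3.1 Windows of degree one

**Definition 3.** A point $x$ is *contractible* if there are integers $k,l\ge0$ and a smooth map $\gamma$, defined near $x$, such that $T^l\circ\gamma=T^k$ on $\mathbb T$ and $|\gamma'(x)|<1$.

**Proposition 1.** *For every window, $R_n\ge c\,n^{-\beta(1)}$. If every point is contractible, there is an estimator, depending only on the window and on $p$, such that*

$$\sup_{f\in B}\mathbf E\|\hat f-f\|_p^p\le CL_n(\log n/n)^{\beta(1)} .$$

*In particular, $\nu=1$ in that case.*

**Remark 1.** The exponent $\beta(1)$ is that of a homogeneous operator of degree 1, in both the dense and the sparse zone. The window need not be monotone.

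### 3.2 Rational rotation numbers

**Proposition 2.** *Consider a monotone window with rational $\rho$.*

*(a) $R_n\ge c\,n^{-\beta(k)}$ for every integer $k$ with $1\le k\le\mu$.*

*(b) Let $\mu<\infty$ and let $N$ be a positive integer. There is an estimator, depending only on the window, $p$ and $N$, such that for every $B$ with $1/\pi<s<N$,*

$$\sup_{f\in B}\mathbf E\|\hat f-f\|_p^p\le CL_n(\log n/n)^{\beta(\mu)} .$$

*(c) If $2\le\mu<\infty$ and the two terms in (5) differ, then $R_n\asymp n^{-\beta(\mu)}$.*

**Remarks 2.** For $\mu\ge2$, the elbow in (5) is reversed. The second term is the smaller one when $s(\mu-1-1/p)>\frac32(1/p-1/\pi)$, that is, for *smooth* functions, and this happens even on Hölder classes. The least favourable signals then sit on a single periodic orbit. The estimator in (b) raises its thresholds near these orbits.

### 3.3 Irrational rotation numbers and the gap

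**Proposition 3.** *Consider a monotone window with irrational $\rho$.*

*(a) If $\rho$ is Diophantine and $s\ge\mu(p/\pi-1)$, then*

$$\liminf_{n\to\infty}\frac{\log R_n}{\log(1/n)}=\frac{sp}{2s+2\mu}.$$

*(b) If $\rho$ is Liouville, then $\nu\ge3/2$.*

Part (a) is the constant-width calculation of Johnstone and Raimondo (2004), transported by (D1). In part (b), a smooth conjugacy need not exist. Together the three propositions give the following classification.

**Theorem 1.** *For a monotone window whose rotation number is not Liouville, $\nu=\max(1,\mu-1/2)$. For every monotone window, $\nu=1$ if $T$ is Morse–Smale, and $\nu\ge3/2$ otherwise. Among smooth periodic half-widths $a(\cdot)>0$ with $|a'|<1$, those for which the window $t\pm a(t)$ has $\nu=1$ form an open dense set.*

**Remark 3.** We do not determine $\nu$ for Liouville rotation numbers. The next result shows that they are negligible in one-parameter families.

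### 3.4 Almost all widths

Let $e_-$ and $e_+$ be lifts with $e_-'>0$, and consider the windows $(e_-,e_++a)$ for $a>\max(e_--e_+)$. Their edge maps are $T_a=T+a$. Write $\nu(a)$ for the DIP.

**Theorem 2.**

*(a) Suppose that $e_+'>0$. Then $\nu(a)\in\{1,3/2\}$ for almost all $a$. The set $\{\nu=3/2\}$ has positive measure, and the set $\{\nu=1\}$ is open. The latter is also dense if $e_-(t)=t$ and $e_+(t)-t$ is a non-constant trigonometric polynomial.*

*(b) Suppose that $e_+'$ has at least one zero and that all its zeros are simple. Then, for almost all $a$, every point is contractible, so that Proposition 1 applies and $\nu(a)=1$.*

*(c) The conclusion of (b) also holds for $e_-(t)=t$ and $e_+(t)=t+\frac1{2\pi}\sin2\pi t$.*

**Remark 4.** The symmetric family $(e_--a,e_++a)$ has edge map $T(x+a)+a$, which is conjugate to $T+2a$ by a translation. The theorem therefore holds for it as well.

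## 4 Examples

**A ripple on a rational width.** Let $m,q\ge1$ be coprime, and take $e_\pm(t)=t\pm a(t)$ with

$$a(t)=\frac m{2q}+\varepsilon\sin^k(2\pi qt),$$

where $\varepsilon$ is small. For $\varepsilon=0$, the signal is not identifiable.

For $\varepsilon\ne0$, we have $T=T_0+m/q$ with $T_0(x)=x+2\varepsilon\sin^k(2\pi q\,e_-^{-1}(x))$. The map $T_0$ commutes with translation by $1/q$, so $T^q-m=T_0^q$ and $\mu=k$. The DIP is therefore $1,\ 3/2,\ 5/2,\dots$ for $k=1,2,3,\dots$, however small $\varepsilon$ is. The constants in our bounds do depend on $\varepsilon$.

**The sine family.** Table 1 applies Theorem 2 to the windows $[t,\ t+a+\frac\kappa{2\pi}\sin2\pi t]$, $a>\kappa/2\pi$. Its first line is the case studied in [KPR].

*Table 1: The DIP as a function of the mean width $a$.*

| Amplitude | $\{a:\nu=1\}$ | $\{a:\nu=3/2\}$ | Other $a$ |
|---|---|---|---|
| $\kappa=0$ | empty | full measure | null |
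| $0<\kappa<1$ | open and dense | positive measure | null |
| $\kappa\ge1$ | full measure | null | null |

## 5 Proofs

**Proof of Lemma 1.** If $|\hat D-D|\le e$, then

$$\big|\hat D\,\mathbb I\{|\hat D|>t\}-D\big|\le 2\min(|D|,t)+3e\,\mathbb I\{e>t/2\}.$$

Apply this with $D_j=g_{j+1}-g_j$, $t=\eta\sigma_jc_n$ and $e=C\sigma_j\zeta$. The terms containing $e$ add up to at most $n^C\zeta\,\mathbb I\{\zeta>\eta c_n/C\}$. By (B), this has $p$-th moment $O(n^{-p})$ when $\eta$ is large.

Next, $\mathbf E\|\xi_{j_0}\|_p^p\le Cn^{-p/2}$. By (A) and the inequality $\alpha\le\min(s,s')/\vartheta$,

$$\|g_{j_1}-g\|_p\le C2^{-j_1\min(s,s')}\le Cn^{-\alpha/2}.$$

It remains to bound $\sum_j\|\min(|D_j|,c_n\sigma_j)\|_p$.

By (A) and Chebyshev's inequality, the decreasing rearrangement of $|D_j|$ is at most $C2^{-js}(x+2^{-j})^{-1/\pi}$. The function $\sigma_j$ is already non-increasing. Split $(0,1]$ into the pieces $(2^{-i-1},2^{-i}]$ for $0\le i<j$, and $(0,2^{-j}]$ for $i=j$. On the $i$-th piece, $x+2^{-j}\asymp2^{-i}$. With $l=j-i$, the sum is therefore at most

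$$C\sum_{0\le i,l\le j_1}\min\big(2^{-ls-is'},\ c_n2^{l\vartheta+i\omega}\big).\tag{10}$$

If $\alpha=s/(s+\vartheta)$, the sum over $l$ is at most $Cc_n^\alpha\,2^{-i(s'-\alpha(s'+\omega))}$. This is summable in $i$ when the two terms defining $\alpha$ differ, and costs a factor $j_1+1$ when they are equal. If $\alpha=s'/(s'+\omega)$, exchange the roles of $i$ and $l$. This proves the first claim.

For the second claim, keep $\hat D_j$ on the $i$-th piece if and only if $n^{-1/2}2^{l\vartheta+i\omega}\le2^{-ls-is'}$. When $\pi\ge p$, Hölder's inequality bounds the $L^p$ norm of $D_j$ on that piece by $C2^{-ls-is'}$. By (B), the noise on it has $L^p(P\otimes dx)$ norm at most $Cn^{-1/2}2^{l\vartheta+i\omega}$. We obtain (10) with $n^{-1/2}$ in place of $c_n$. □

The estimators are built from the following statistics.

**Lemma 2.** *Let $V=T$ or, for a monotone window, $V=T^{\pm q}\mp m$. Put $h=\mathcal L_Vf-f$. There are unbiased estimators $\hat h_j$ of $P_jh$ which satisfy (A) with $g=h$, and (B) with $\vartheta=3/2$ and $d=0$, on the whole circle.*

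*Proof.* In the three cases, $h$ is the derivative of

$$Gf,\qquad \sum_{i=0}^{q-1}Gf\circ T^i,\qquad -\sum_{i=1}^{q}Gf\circ T^{-i},$$

respectively. Each of these is the image of $Gf$ under a bounded operator on $L^2$. The periodisation of $\Phi_j'$ has $L^2$ norm $O(2^{3j/2})$. So Section 2.1 gives an unbiased Gaussian estimate of $P_jh(x)$ with variance $O(2^{3j}/n)$.

The error is a trigonometric polynomial of degree less than $2^{j+1}$. By Bernstein's inequality, its supremum is at most twice its maximum over a grid of $C2^j$ points. A union bound gives (B). Since $h$ lies in a fixed Besov ball, (6) gives (A). □

For lower bounds we use Le Cam's two-point inequality and Assouad's lemma (Tsybakov, 2009, Chapter 2). The first gives

$$f\in B,\quad \|Gf\|_2\le Cn^{-1/2}\quad\Longrightarrow\quad R_n\ge c\|f\|_p^p .\tag{11}$$

Fix a non-zero $\psi\in C^\infty$ supported in $[-1,1]$, and let $\psi_{z,\ell}$ be the periodisation of $\psi((x-z)/\ell)$. Recall that $G(F')=F\circ T-F$ for periodic $F$.

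**Proof of Proposition 1.**

*Lower bound.* Choose a closed arc $I$ containing no critical value of $T$. If $\psi_{z,\ell}$ is supported in $I$, then $\|G\psi_{z,\ell}'\|_2\le C\ell^{1/2}$.

By (7), $f=c\,\ell^{s+1-1/\pi}\psi_{z,\ell}'$ belongs to $B$. It satisfies $\|f\|_p\asymp\ell^{s'}$ and $\|Gf\|_2\le C\ell^{s-1/\pi+3/2}$. So (11) gives the second term of $\beta(1)$.

Next, take about $|I|/2\ell$ functions $f_i=c\,\ell^{s+1}\psi_{z_i,\ell}'$ with disjoint supports in $I$. By (7), all sums $\sum\pm f_i$ belong to $B$, and $\|Gf_i\|_2\le C\ell^{s+3/2}$. For $\ell=n^{-1/(2s+3)}$, Assouad's lemma gives $R_n\ge c\sum\|f_i\|_p^p\ge c\,\ell^{sp}$.

*Upper bound.* It suffices to find an operator $Q$, bounded on $L^p$, such that $Qh=f$ whenever $h=\mathcal L_Tf-f$. We then take $\hat f=Q\hat h$, where $\hat h$ is (9) applied to the $\hat h_j$ of Lemma 2.

If $T^l\circ\gamma=T^k$ on an arc, then $\mathcal L_\gamma\mathcal L_T^lf=\mathcal L_T^kf$ there. Substituting $\mathcal L_T^kf=f+\sum_{i<k}\mathcal L_T^ih$, and likewise for $l$, we get

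$$f-\mathcal L_\gamma f=\mathcal L_\gamma\sum_{i<l}\mathcal L_T^ih-\sum_{i<k}\mathcal L_T^ih .\tag{12}$$

Critical points of $\gamma$ are critical points of $T^k$, so there are finitely many. By compactness, we can therefore cut $\mathbb T$ into finitely many open arcs, each carrying an injective map $\gamma$ of this kind with $|\gamma'|\le\lambda<1$. Let $\Gamma$ be the resulting piecewise map. By (8) and (12),

$$(I-\mathcal L_\Gamma)f=Q_0h,$$

with $Q_0$ bounded on $L^p$.

The iterate $\Gamma^i$ is defined off a finite set $Z_i$. It maps each of the $A_i$ arcs of $\mathbb T\setminus Z_i$ injectively onto an arc of length at most $\lambda^i$. Fix $i_0$. For large $i$, each of these images contains at most one point of $Z_{i_0}$, so $A_{i+i_0}\le2A_i$. As $i_0$ is arbitrary, $A_i^{1/i}\to1$.

By (8), $\|\mathcal L_\Gamma^i\|_{p\to p}^p\le A_i\lambda^{i(p-1)}$. Since $p>1$, the spectral radius of $\mathcal L_\Gamma$ is less than 1, and we may take $Q=(I-\mathcal L_\Gamma)^{-1}Q_0$. □

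**Proof of Proposition 2(a).** Put $S=T^q-m$ and $u(x)=S(x)-x$. For a point $z$ and a small $\ell$, let

$$F=\sum_{i=0}^{q-1}\psi_{z,\ell}\circ T^i,\qquad\text{so that}\quad G(F')=\psi_{z,\ell}\circ S-\psi_{z,\ell}.$$

Suppose that $|u|\le\delta\le\ell$ on $[z-2\ell,z+2\ell]$. As $S$ is increasing, $G(F')$ is supported in this interval, modulo 1. Hence

$$\|G(F')\|_2\le C\delta\,\ell^{-1/2},\tag{13}$$

where $C$ depends only on $\psi$.

The case $k=1$ is contained in Proposition 1. For $k\ge2$, let $z$ be a zero of $u$ of order at least $k$. Then we may take $\delta=C\ell^k$. The point $z$ has exact period $q$, so the $q$ terms of $F$ have disjoint supports for small $\ell$. By (7) and (13), $f=c\,\ell^{s+1-1/\pi}F'$ belongs to $B$ and satisfies

$$\|f\|_p\asymp\ell^{s'},\qquad\|Gf\|_2\le C\ell^{s-1/\pi+k+1/2}.$$

Now (11) gives the second term of $\beta(k)$. The first term was obtained in Proposition 1. □

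**Proof of Proposition 2(b) and (c).** Since $\mu<\infty$, the function $u$ has finitely many zeros in $\mathbb T$. Cut each arc between consecutive zeros at its midpoint. We estimate $f$ separately on each half.

After a translation, and a reflection if necessary, the half is $J=(0,b]$, where 0 is a zero of order $k\le\mu$ and $u\ne0$ on $(0,2b)$. Put $b'=3b/2$. One of the maps $S^{\pm1}$, call it $V$, satisfies

$$0<V(x)<x,\qquad x-V(x)\asymp x^k\qquad(0<x\le b').$$

Write $\mathcal L=\mathcal L_V$ and $h=\mathcal Lf-f$.

*Step 1: inversion along orbits.* The intervals $I_i=[V^{i+1}x,V^ix]$ have disjoint interiors and total length $x$. As $\log V'$ is Lipschitz, $\log(V^i)'$ oscillates by at most $C$ on $I_0$. So $(V^i)'(x)\le C|I_i|/|I_0|$, and

$$\sum_{i\ge0}(V^i)'(x)\le Cx^{1-k}\qquad(0<x\le b').\tag{14}$$

Define $Q=-\sum_{i\ge0}\mathcal L^i$ on bounded functions. By telescoping, $Q(\mathcal Lg-g)=g$ on $(0,b']$ for every bounded $g$.

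If $k=1$, then $V'(0)<1$, so $\sup_J(V^i)'$ decays geometrically. By (8), $Q$ is bounded on $L^p(J)$. We take $\hat f=Q\hat h$, where $\hat h$ is (9) applied to the $\hat h_j$ with $\vartheta=3/2$ and $d=\mu-1$. Lemmas 1 and 2 give the bound in (b) on $J$.

From now on $k\ge2$, so that $Q$ is unbounded. We invert first and threshold afterwards. With $\ell=2^{-j}$, put

$$\hat f_j(x)=\sum_{i=1}^N(-1)^{i+1}\binom Ni\,(Q\hat h_j)(x+i\ell),\qquad x\in J,$$

where $j_0$ is so large that $N2^{-j_0}\le b/2$. The shifts keep the argument of $Q\hat h_j$ in $[\ell,b']$. By (14) and Lemma 2, the $\hat f_j$ satisfy (B) with $\vartheta=3/2$ and $d=k-1$, hence also with $d=\mu-1$.

To prove (A), note that

$$\mathbf E\hat f_j(x)-f(x)=\sum_{i=1}^N(-1)^{i+1}\binom Ni\,(QP_jh-f)(x+i\ell)\pm\Delta^N_\ell f(x),$$

and that

$$QP_jh=P_jf-Q[\mathcal L,P_j]f,\qquad\text{where }[\mathcal L,P_j]=\mathcal LP_j-P_j\mathcal L .$$

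In view of (6), it suffices to show that $Q[\mathcal L,P_j]f$ satisfies (6) on $[\ell,b']$.

*Step 2: the commutator vanishes at the fixed point.* We claim that

$$|[\mathcal L,P_j]f(y)|\le(y+\ell)^{k-1}E_j(y)\qquad(0<y\le b'),\tag{15}$$

where $E_j\ge0$ satisfies (6). Fix $j_*\ge1$ with $2^{1-j_*}\|V'\|_\infty\le1/2$, and assume $j_0\ge j_*$. Write $f=g_0+g_1$ with $g_0=P_{j-j_*}f$.

Since $P_jg_0=g_0$, we have $[\mathcal L,P_j]g_0=(I-P_j)\mathcal Lg_0$. Let $|l|\le2^{j-j_*+1}$ and $|l'|\ge2^j$. The phase $lV(x)-l'x$ has derivative at least $|l'|/2$ in modulus, and its higher derivatives are $O(|l'|)$. Repeated integration by parts gives

$$\int_0^1V'(x)\,e^{2\pi i(lV(x)-l'x)}\,dx=O(|l'|^{-M})\quad\text{for every }M .$$

Summing over $l$ and $l'$, we get $\|[\mathcal L,P_j]g_0\|_\infty\le C\ell^{k-1+N}$. This term is of the form (15).

For $g_1$, a change of variables gives

$$[\mathcal L,P_j]g_1(y)=\int_{\mathbb R}\big\{V'(y)\Phi_j(\theta t)-\Phi_j(t)\big\}\,\mathcal Lg_1(y-t)\,dt ,$$

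where $\theta=(V(y)-V(y-t))/t$ lies in a fixed compact subset of $(0,\infty)$. We have $|V'(x)-1|\le C|x|^{k-1}$ on $\mathbb R$, so

$$|V'(y)-1|+|\theta-1|\le C(y+|t|)^{k-1}\le C(y+\ell)^{k-1}(1+2^j|t|)^{k-1}.$$

As $\Phi$ is a Schwartz function, the term in braces is at most $C(y+\ell)^{k-1}w_j(t)$ in modulus, where $w_j(t)=2^j(1+2^j|t|)^{-2}$. The function $g_1$ satisfies (6), and hence so does $w_j*|\mathcal Lg_1|$. This proves (15).

*Step 3: a Hardy inequality along orbits.* By (15), $|Q[\mathcal L,P_j]f|\le HE_j$, where

$$HE(x)=\sum_{i\ge0}(V^i)'(x)\,(V^ix+\ell)^{k-1}E(V^ix),\qquad \ell\le x\le b'.$$

By (14), $\|HE\|_\infty\le C\|E\|_\infty$. For $E\ge0$, we also have

$$\int_\ell^{b'}HE=\int_0^{b'}E(y)\,(y+\ell)^{k-1}\,\#\{i\ge0:\ V^{-i}y\in[\ell,b']\}\,dy .$$

An orbit has $O(v^{1-k})$ points in $[v,2v]\cap(0,b']$, because consecutive points there are at least $cv^k$ apart. The points being counted lie in $[\max(y,\ell),b']$. Since $k\ge2$, summing over dyadic $v$ bounds their number by $C(y+\ell)^{1-k}$.

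Thus $H$ is bounded on $L^1$ and on $L^\infty$, and hence on $L^\pi$, uniformly in $j$. This proves (A). Lemma 1, applied to the $\hat f_j$, now gives (b).

For (c) with $\pi\ge p$, take $N>s$ and use the second claim of Lemma 1 on each half-arc. If $\pi<p$, embed $B^s_{\pi,r}$ in $B^{s'}_{p,\infty}$. Here $s'<s$ and $\omega=\mu+1/2-1/p>3/2$. So for both spaces $\alpha=s'/(s'+\omega)$, and the other term of the minimum is strictly larger. We are thus reduced to $\pi=p$. The matching lower bound is (a). □

**Proof of Proposition 3(a).** Take $\chi$ from (D1) and write $f=\mathcal L_\chi\tilde f$. The operator $\mathcal L_\chi$ is an automorphism of $L^p$ and of $B^s_{\pi,r}$, and

$$Gf(\chi^{-1}(y))=\int_y^{y+\rho}\tilde f .$$

The right side is a convolution. Its eigenvalues satisfy $b_0=\rho$ and $|b_l|\asymp\|l\rho\|/|l|$, where $\|\cdot\|$ is the distance to the nearest integer.

Let $\vartheta>\mu$. The points $l\rho$, $|l|<2^{j+1}$, are $c2^{j(1-\vartheta)}$-separated modulo 1. Therefore $\sum_{|l|<2^{j+1}}|b_l|^{-2}\le C2^{2\vartheta j}$. Dividing by the $b_l$ gives unbiased estimators of $P_j\tilde f$. As in Lemma 2, they satisfy (A) and (B), with this $\vartheta$ and $d=0$. When $s\ge\mu(p/\pi-1)$, the exponent $\alpha$ of Lemma 1 tends to $s/(s+\mu)$ as $\vartheta\downarrow\mu$.

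Conversely, let $0<\vartheta<\mu$, so that $|\rho-m/q|<q^{-\vartheta}$ for infinitely many $q$. The function $\tilde f=c\,q^{-s}\cos2\pi qy$ gives $f\in B$ with $\|Gf\|_2\le Cq^{-s-\vartheta}$. By (11), $R_n\ge cq^{-sp}$ at $n=\lfloor q^{2(s+\vartheta)}\rfloor$. Let $\vartheta\uparrow\mu$. □

**Proof of Proposition 3(b).** Here $p=\pi=r=2$. Fix an integer $N>s$ and a large $\tau$. There are infinitely many reduced fractions $m/q$ with $|q\rho-m|\le\ell^2$, where $\ell=q^{-\tau}$. In this proof, the exponents $C$ do not depend on $q$ or $\tau$.

By (D2), $(T^i)'\le q^C$ for $|i|\le q^2$. Differentiating the identity $\log(T^i)'=\sum_{l<i}\log T'\circ T^l$ shows, by induction on the order, that the derivatives of $T^i$ of orders $1,\dots,N+1$ are at most $q^C$ in modulus for $0\le i\le q$.

The function $u(x)=T^q(x)-x-m$ has no zero, and $q\rho-m$ lies between its minimum and its maximum. Let $z$ minimise $|u|$. Then $|u(z)|\le\ell^2$ and $u'(z)=0$. Hence, when $\tau$ is large,

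$$|u|\le q^C\ell^2\le\ell\quad\text{on }[z-2\ell,z+2\ell].$$

Define $F$ as in the proof of Proposition 2(a). We check that its $q$ terms have disjoint supports. If they do not, there are $x\in[z-\ell,z+\ell]$, $0<i<q$ and $m'\in\mathbb Z$ with $|T^ix-x-m'|\le2\ell$. Iterating this relation $q$ times, and the relation $|T^qx-x-m|\le\ell$ $i$ times, gives

$$|T^{iq}x-x-qm'|\le q^C\ell,\qquad |T^{iq}x-x-im|\le q^C\ell .$$

For large $\tau$, this forces $qm'=im$. That is impossible, because $m$ and $q$ are coprime and $0<i<q$.

It follows that $\|F'\|_2\ge c\,\ell^{-1/2}$. By (7), $\|F'\|_{B^s_{2,2}}\le q^C\ell^{-s-1/2}$. Using (13), we see that $f=q^{-C}\ell^{s+1/2}F'$ belongs to $B$ for a suitable $C$, and satisfies

$$\|f\|_2\ge q^{-C}\ell^s,\qquad\|Gf\|_2\le q^C\ell^{s+2}.$$

Apply (11) with $n=\lfloor q^{-2C}\ell^{-2(s+2)}\rfloor$. The left side of (3) is then at most $(s\tau+C)/((s+2)\tau-C)$. As $\tau\to\infty$, this tends to $s/(s+2)$, so $\nu\ge3/2$. □

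**Proof of Theorem 1.** For $p=\pi=2$, we have $\beta(\mu)=2s/(2s+\max(3,2\mu))$. Formula (4) therefore follows from Propositions 2 and 3(a). This includes rational $\rho$ with $\mu=\infty$, since $\beta(k)\to0$ as $k\to\infty$. If $T$ is not Morse–Smale, then $\mu\ge2$, and (4) or Proposition 3(b) gives $\nu\ge3/2$.

Finally, $a(\cdot)\mapsto T$ is a homeomorphism onto the set of lifts with $T'>0$ and $T(x)>x$. Its inverse is given by $t=(x+Tx)/2$ and $a(t)=(Tx-x)/2$. The last claim now follows because Morse–Smale diffeomorphisms are open and dense. □

**Proof of Theorem 2.** We start with a consequence of Sard's theorem:

$(\ast)$ *For almost all $a$, no periodic orbit of $T_a$ along which $T'>0$ has multiplier 1.*

Indeed, along such an orbit $\partial_aT_a^q(x)\ge1$. So, for fixed $m$ and $q$, these solutions of $T_a^q(x)=x+m$ lie on countably many smooth graphs $a=a(x)$. The multiplier is 1 exactly where $a'(x)=0$, and the critical values of each graph form a null set.

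*(a)* By (D3) and $(\ast)$, almost every $a$ has either $\mu=1$, or an irrational rotation number with $\mu=2$. The second case has positive measure. Theorem 1 gives the values of $\nu$, and shows that $\{\nu=1\}$ is open.

Now let $T(x)-x$ be a non-constant trigonometric polynomial. We use an argument of Herman (1979). If $T_a^q(x)\equiv x+m$, then the entire extension of $T_a$ is injective, hence affine, which is false. So whenever $T_a$ has rotation number $m/q$, the function $T_a^q(x)-x-m$ has a zero but does not vanish identically. It then changes sign for all parameters slightly to one side of $a$, and the rotation number is $m/q$ on that interval.

The rotation number is continuous in $a$, and strictly increasing where it is irrational. Every interval of parameters therefore contains a subinterval on which it is rational. By $(\ast)$, almost every point of this subinterval has $\mu=1$.

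*(c)* By (D4) and $(\ast)$, for almost all $a$ the homeomorphism $T_a$ has periodic points, and none has multiplier 1. A repelling periodic point is contractible, with $\gamma$ the local inverse of $T_a^q$. The orbit of any other point converges to an attracting cycle. Then $(T_a^k)'(x)\to0$, and we take $\gamma=T_a^k$.

*(b)* Fix $a$ satisfying $(\ast)$, and write $T$ for $T_a$. For every $x$, the function $T(y)-x$ changes sign from negative to positive at some $y$. The critical points of $T$ are strict local extrema, so $T'(y)>0$. By compactness, there is $c>0$ such that $T$ maps $\Sigma=\{T'\ge c\}$ onto $\mathbb T$. Note that $\Sigma\ne\mathbb T$.

Let $O$ be the set of points attracted to a cycle with multiplier in $(-1,1)$. It is open, $T^{-1}O=O$, and its points are contractible as in (c).

Let $x\notin O$. Choose $y_1,y_2,\ldots\in\Sigma$ with $Ty_1=x$ and $Ty_{l+1}=y_l$. These points lie in the compact set $\Sigma\setminus O$. Put

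$$\Lambda=\{y:\ T^iy\in\Sigma\setminus O\text{ for all }i\ge0\}.$$

A periodic point in $\Lambda$ has a positive multiplier. This multiplier is at least 1 by the definition of $O$, and differs from 1 by $(\ast)$. By (D5), there is an $i_0$ such that $|(T^{i_0})'|>2$ on an open neighbourhood $\mathcal U$ of $\Lambda$.

By compactness, any point that stays in $\Sigma\setminus O$ for sufficiently many iterations belongs to $\mathcal U$. So $y_l\in\mathcal U$ for all large $l$, and $(T^l)'(y_l)\to\infty$. For large $l$, the branch $\gamma$ of $T^{-l}$ with $\gamma(x)=y_l$ has $|\gamma'(x)|<1$. Hence $x$ is contractible. □
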